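\documentclass[preprint,nobibnotes,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Ad}{\operatorname{Ad}}

\begin{document}

\title{The range of multi-pulse phase resetting curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask which phase resetting curves can be produced by a finite
train of pulses. The pulses are additive and act in one fixed direction; their
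number, timing, sizes and signs are free. We prove that in every smooth planar
system with a hyperbolic stable limit cycle, such trains approximate, with all
derivatives, every orientation-preserving embedding of a small disc into
itself. Each of these oscillators therefore has a uniformly hyperbolic strange
attractor under some periodic input. If, in addition, the cycle encloses a
single phaseless point and trains can bring all phases arbitrarily close to one
value, then the limits of phase transition curves are exactly the continuous
circle maps of degree $0$ and $1$. This covers the Stuart-Landau and van der
Pol oscillators. In any dimension, all these maps are limits of phase
transition curves whenever a constant input leads the cycle along a stable
branch to a nondegenerate supercritical Hopf bifurcation whose critical mode is
excited by the pulses. In both cases one common train can rearrange identical
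oscillators with distinct phases into any order, which superposition of weak
pulses forbids.
\end{abstract}

\maketitle

\section{Introduction}

The phase description of an oscillator summarizes the action of a stimulus in
one function, the phase response curve (PRC)~\cite{Winfree,Kuramoto}. To treat
several stimuli, one applies this function once for each of them. Krishnan,
Bazhenov and Pikovsky~\cite{KBP} showed that this superposition principle
generally fails already for two pulses when the oscillator has more than one
variable, and they computed the leading correction. Corrections of this kind
are also described by phase-amplitude response functions~\cite{CGH} and by
response functions with memory~\cite{Klinshov}. The effect of repeated stimuli
need not be small: three exposures to light were reported to give strong
(type~0) resetting of the human circadian clock~\cite{Czeisler}. The shapes of
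resetting curves for one large pulse are studied numerically in~\cite{LKO}.

These works describe the response to a given stimulus. Here we ask how far the
departure from superposition can go when the oscillator and the direction of
the pulses are fixed, but the train is arbitrary. This is also the basic
question for the control of a population by a common
input~\cite{Kuritz,Monga}, since the resetting curve tells where each member of
the population goes.

We give three answers. Theorem~\ref{th:maps} shows that for \emph{every} smooth
planar oscillator with a hyperbolic stable cycle, trains approximate all
orientation-preserving embeddings of a small disc into itself. No genericity,
shear or separation of time scales is assumed. Theorem~\ref{th:plane} concerns
planar cycles that enclose a single phaseless point. If a constant resetting
curve can be approximated, then so can every curve of type~0 or type~1, and no
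other type occurs. Theorem~\ref{th:hopf} gives all curves of these two types in
any dimension, provided a constant input connects the cycle to a supercritical
Hopf bifurcation whose critical mode the pulses excite. All three results allow
pulses of both signs and place no bound on their number or rate.

The closest mathematical results concern control of diffeomorphisms. Agrachev
and Sarychev~\cite{AS} treat systems without drift, in which every vector field
can be run backwards, under a density assumption on the generated Lie algebra.
In~\cite{CLT,DuanCai} the available fields are chosen so as to generate linear
maps together with some nonlinear ones. The volume-preserving group is treated
in~\cite{AK}. Our problem has a single constant control field and a prescribed
dissipative drift, which cannot be reversed. The main point of the proof is
that a planar limit cycle by itself supplies all the required nondegeneracy. On
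the dynamical side, Wang and Young~\cite{WY} obtain strange attractors by
kicking a limit cycle when the kick field is suitably chosen or the shear is
strong. We prescribe both the oscillator and the kick field, and use a more
complicated signal. Two ideas come from the theory of universal maps: complex
eigenvalues can be used to produce scalar derivatives~\cite{BDP}, and rescaled
iterates can approximate arbitrary maps~\cite{Turaev}. There the system is
perturbed, whereas here it is fixed.

\section{Phase dynamics and the range of multi-pulse resetting}

\subsection{Pure phase dynamics}
\label{sec:pure}

Let $\T=\R/2\pi\mathbb Z$. If the phase $\varphi\in\T$ is the only variable, a
pulse of size $\e$ acts by a map $\varphi\mapsto\varphi+\e S(\varphi,\e)$, and
waiting acts by a rotation. The \emph{phase transition curve} (PTC) of a train,
which gives the new phase as a function of the old one, is a composition of
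such maps. It differs from the PRC by the identity and a constant. Its degree
is Winfree's \emph{type} of the resetting~\cite{Winfree}.

Superposition thus has two qualitative consequences. The type of a train is the
product of the types of its pulses. Moreover, a train of sufficiently weak
pulses acts by a circle diffeomorphism, however many pulses it contains, and so
preserves the cyclic order of a population.

\subsection{General consideration}
\label{sec:general}

An \emph{oscillator} is a $C^\infty$ system $\dot x=f(x)$ on $\R^N$ whose flow
$\phi^t$ exists for all $t\ge0$, together with a hyperbolic stable cycle of
period $T$. We parametrize the cycle by its phase, $\gamma:\T\to\R^N$, and
denote its basin by $\cB$. The asymptotic phase $\Theta:\cB\to\T$ is
smooth~\cite{Guck,HPS}, and
\begin{equation}
\phi^{nT}\to\gamma\circ\Theta\qquad(n\to\infty)
\label{eq:relax}
\end{equation}
uniformly on compact subsets of $\cB$.

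Fix a vector $e\ne0$. A pulse is the map $K_\e(x)=x+\e e$, and a \emph{train}
is a map
\[
W=\phi^{\tau_n}K_{\e_n}\cdots\phi^{\tau_1}K_{\e_1}\phi^{\tau_0},
\qquad \e_j\in\R,\quad\tau_j\ge0 ,
\]
where juxtaposition denotes composition. Every train is an
orientation-preserving embedding of $\R^N$ into itself. If $W$ maps the cycle
into $\cB$, its PTC is
\[
P_W=\Theta\circ W\circ\gamma:\T\to\T .
\]
Let $\cP$ be the closure of the set of all PTCs in the uniform topology, and
let $\cC_d$ be the set of continuous circle maps of degree $d$.

For maps of the state space, $F_j\to F$ will mean that on each compact subset
of the domain of $F$ the maps $F_j$ are eventually defined and converge with
all derivatives. Composition is continuous for this convergence. We often use
the convergence of Euler's method, applied also to the variational equations:
\begin{equation}
F_h=\mathrm{id}+hX+o(h)\quad\Longrightarrow\quad
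F_h^{\lfloor t/h\rfloor}\to\exp(tX)\qquad(h\downarrow0,\ t\ge0).
\label{eq:euler}
\end{equation}
Here $X$ is a smooth vector field, $\exp(tX)$ is its flow, and the error is
$o(h)$ in every $C^r$ norm on compact sets.

Taking $F_h=K_{uh}\phi^h$ shows that the flow of $f+ue$, for a constant input
$u$, is a limit of trains. Conversely, replacing pulses by narrow bumps shows
that every train is a limit of solution maps of $\dot x=f(x)+u(t)e$ with
smooth $u$. Finally,
\[
\bigl(K_{\e/n}\,\phi^{1/n^2}\bigr)^n\to K_\e .
\]
Hence all approximation results below remain true if the size of each pulse is
bounded by any fixed positive number. The weak pulses then come in dense
bursts, so the total input need not be small.

\subsection{Planar oscillators}

For $N=2$, let $\cD$ be the closed region bounded by the cycle. We say that the
oscillator has a \emph{point singularity} if $\cD\setminus\cB$ is a single
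point. We call it \emph{completely resettable} if $\cP$ contains a constant
map.

\begin{theorem}
\label{th:maps}
Consider any planar oscillator and any direction $e$.

(a) Every point of $\cD$ is the center of a closed disc $\cU$ such that every
smooth orientation-preserving embedding $\cU\to\cU$ is a limit of trains.

(b) If the oscillator has a point singularity and is completely resettable,
then every smooth orientation-preserving embedding $\cD\to\Int\cD$ is a limit
of trains.
\end{theorem}

The proof is in Appendix~\ref{ap:maps}. It studies the trains that return a
given point to itself. Because the tangent to the cycle makes a full turn,
their derivatives turn out to fill the group $GL_2^+$ of matrices with positive
determinant. Their quadratic terms could then be restricted only by an
invariant area form (up to scale) or an invariant projective structure, and
both are incompatible with the cycle and the pulses. A rescaling argument
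passes from quadratic terms to arbitrary maps.

\begin{corollary}
For every planar oscillator and every direction $e$ there are a periodic
sequence of pulses and a smooth periodic input whose stroboscopic maps have a
uniformly hyperbolic strange attractor.
\end{corollary}

\begin{proof}
There is an orientation-preserving embedding $\cU\to\Int\cU$ with a Plykin
attractor~\cite{Plykin}, and hyperbolic attractors persist under $C^1$-small
perturbations. Approximate this embedding by a train, or by a smooth input made
of narrow bumps, and repeat the signal periodically.
\end{proof}

The same argument realizes any property shared by a nonempty $C^r$-open set of
orientation-preserving embeddings of a disc into its interior. We now turn to
the resetting curves.

\begin{theorem}
\label{th:plane}
For every planar oscillator, $\cP\subset\cC_0\cup\cC_1$. If the oscillator has
a point singularity, then
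\[
\cP=\cC_0\cup\cC_1
\]
if and only if it is completely resettable.
\end{theorem}

A train keeps the cycle free of self-intersections. We must therefore check
that this does not restrict the phase along the curve. The next lemma is a
version of a result of Siek{\l}ucki~\cite{Sieklucki}; we give a direct proof.

\begin{lemma}
\label{lem:lift}
Every $h\in\cC_0\cup\cC_1$ is a uniform limit of first components of smooth
embeddings $c=(\theta,r):\T\to\T\times\R$.
\end{lemma}

\begin{proof}
We may take $h$ piecewise linear, with degree $d$ and lift $H$. After shifting
the origins in the source and the target, we can arrange that
\[
H(0)=0,\qquad H(2\pi)=2\pi d,\qquad H<2\pi d\ \text{ on }(0,2\pi).
\]
For $d=1$, start from the smallest real zero of $H$. For $d=0$, start from the
maximum, made unique by a small perturbation.

Consider the arc
\[
(\theta,r)=\bigl(H(\varphi)\bmod2\pi,\ H(\varphi)-\varphi/2\bigr),
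\qquad 0\le\varphi\le2\pi .
\]
It is injective because $\theta-r=\varphi/2$ modulo $2\pi$. Its ends are
$(0,0)$ and $(0,2\pi d-\pi)$. Every other point of the arc with $\theta=0$ has
$r<2\pi(d-1)$, so it does not lie on the vertical segment joining the ends.
Adding this segment gives a simple closed polygon. Traverse the segment during
a short parameter interval and round the corners.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}]
Let $q$ be an equilibrium inside the cycle, and let $W$ be a train mapping the
cycle into $\cB$. By~(\ref{eq:relax}), the loop $W\circ\gamma$ is homotopic in
$\cB$ to $\gamma\circ P_W$. Its winding number about $q$ is therefore
$\deg P_W$ times that of $\gamma$. Since $W$ is an orientation-preserving
embedding, this winding number equals that of $\gamma$ if $q\in W(\cD)$, and is
zero otherwise. Degree is preserved under uniform limits, so
$\cP\subset\cC_0\cup\cC_1$.

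Equality clearly implies complete resettability. Conversely, assume a point
singularity and complete resettability, and take $h\in\cC_0\cup\cC_1$. The
isochrons are transverse to the cycle, so a thin open collar on its inner side
has coordinates $(\theta,r)\in\T\times\R$ with $\theta=\Theta$.
Lemma~\ref{lem:lift} gives a smooth simple closed curve $c$ in this collar with
$\Theta\circ c$ close to $h$.

For degree one, $c$ has the same orientation as $\gamma$. For degree zero, $c$
bounds a disc in the collar, and we obtain the same orientation by replacing
$r$ with $-r$ if necessary. By the smooth Schoenflies theorem,
$c\circ\gamma^{-1}$ extends to an orientation-preserving embedding
$\cD\to\Int\cD$. By Theorem~\ref{th:maps}(b) this embedding is a limit of
trains, and their PTCs converge to $\Theta\circ c$.
\end{proof}

There is a simple test for complete resettability. Suppose a constant input
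\emph{silences} the oscillator, meaning that $f+ue$ has an asymptotically
stable equilibrium $x^*$ that attracts the whole cycle $\gamma$. Suppose also
that the line $x^*+\R e$ meets $\cB$. Apply the input for a long time and then
kick a neighborhood of $x^*$ into $\cB$. The resulting phase is as close to a
constant as we wish, so $\cP$ contains a constant.

\subsection{Example: a Stuart-Landau oscillator}
\label{sec:sl}

In complex form, the example of~\cite{KBP} reads
\begin{equation}
\dot z=f_{\mathrm{SL}}(z)=\bigl(\mu+i(1+\alpha)\bigr)z-(\mu+i\alpha)|z|^2z,
\qquad K_\e(z)=z+\e ,
\label{eq:sl}
\end{equation}
with $\mu>0$ and $\alpha\in\R$. The cycle is $\gamma(\varphi)=e^{i\varphi}$,
and its basin is $\mathbb C\setminus\{0\}$.

A large constant input silences this oscillator. Put $u=k^3$, $z=k\zeta$ and
$s=k^2t$. As $k\to\infty$ the equation tends to
\[
d\zeta/ds=1-(\mu+i\alpha)|\zeta|^2\zeta .
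\]
This system has bounded forward orbits and one equilibrium $\zeta^*\ne0$. The
Jacobian there has trace $-4\mu|\zeta^*|^2$ and determinant
$3(\mu^2+\alpha^2)|\zeta^*|^4$, so $\zeta^*$ is a hyperbolic sink. The
divergence $-4\mu|\zeta|^2$ excludes cycles. By the Poincar\'e-Bendixson
theorem, the sink attracts the origin. For large $k$ the perturbed sink thus
attracts a fixed neighborhood of the origin, which contains the rescaled cycle
$|\zeta|=1/k$.

Theorem~\ref{th:plane} now gives $\cP=\cC_0\cup\cC_1$ for all $\mu>0$ and all
$\alpha$. The case $\alpha=0$ shows how different this is from superposition.
There the one-pulse PTC is $\arg(e^{i\varphi}+\e)$, which is a diffeomorphism
for $|\e|<1$ and has degree zero for $|\e|>1$. Superposition therefore predicts
that every multi-pulse PTC of type~1 is monotone, whatever the pulse sizes. In
fact these curves are dense in $\cC_1$.

\subsection{Example: van der Pol and FitzHugh-Nagumo oscillators}

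Consider
\[
\dot v=\mu(v-v^3/3)-w+I_0,\qquad \dot w=\kappa(v+a-bw),
\]
with $\mu,\kappa>0$ and $b\ge0$. Let the pulses act on $w$, or let them act on
$v$ and assume $b>0$. In either case a constant input creates an equilibrium
$(3,w^*)$. Since $v^2+3v+9\ge27/4$, under this input
\[
\frac{d}{dt}\,\frac{\kappa(v-3)^2+(w-w^*)^2}{2}
\le-\frac54\,\kappa\mu\,(v-3)^2 .
\]
By LaSalle's principle the equilibrium is globally asymptotically stable. Thus
$\cP=\cC_0\cup\cC_1$ whenever the unforced system has a hyperbolic cycle that
attracts all points but one. This is classically the case for the van der Pol
equation $\ddot v-\mu(1-v^2)\dot v+v=0$ with any $\mu>0$, where pulses in $w$
are impulses of force.

\section{Neuron models}

Realistic neuron models have more than two variables and are often bistable, so
Theorem~\ref{th:plane} does not apply to them directly. However, in many of
them the spikes shrink and disappear as the applied current grows. This lets us
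use the Stuart-Landau result in any dimension.

\begin{theorem}
\label{th:hopf}
Consider an oscillator in $\R^N$, $N\ge2$. Assume that for some $u_*>0$:

(i) the fields $f+ue$, $0\le u<u_*$, have a continuous family of hyperbolic
stable cycles $\gamma_u$ with $\gamma_0=\gamma$;

(ii) this family ends at $u_*$ in a nondegenerate supercritical Hopf
bifurcation: a simple pair of eigenvalues crosses the imaginary axis
transversally, the other eigenvalues have negative real parts, and the first
Lyapunov coefficient is negative;

(iii) $\ell(e)\ne0$, where $\ell$ is a left eigenvector for a critical
eigenvalue.

Then $\cP\supset\cC_0\cup\cC_1$.
\end{theorem}

A negative $u_*$ is covered by replacing $e$ with $-e$. The proof is in
Appendix~\ref{ap:hopf}. The train carries the cycle along the branch with
almost no distortion of phase, imitates a Stuart-Landau train near the
bifurcation, and carries the result back. It uses only an arbitrarily small
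neighborhood of the closure of the branch, so the behavior of the model
elsewhere is irrelevant.

Condition (iii) is automatic for voltage pulses in a conductance-based model
\[
\dot v=g(v,w_1,\dots,w_{N-1})+u,\qquad
\dot w_j=\bigl(w_{j,\infty}(v)-w_j\bigr)/\tau_j(v).
\]
Indeed, a left eigenvector $(\ell_v,\ell_1,\dots,\ell_{N-1})$ for the
eigenvalue $i\omega$ satisfies
\[
(i\omega+1/\tau_j)\,\ell_j=\ell_v\,\partial g/\partial w_j ,
\]
so $\ell_v=0$ would force $\ell=0$. Conditions (i) and (ii) can be read from
the usual bifurcation diagram in the applied current. For the four-variable
Hodgkin-Huxley model, numerical studies give a stable branch from about $6.3$
to about $154.5\ \mu\mathrm{A/cm^2}$, ending in a supercritical Hopf
bifurcation~\cite{Hassard,RM}. The application to that model rests on these
computations; we do not prove (i) and (ii) for it.

\begin{corollary}
Suppose the oscillator satisfies the hypotheses of Theorem~\ref{th:hopf}, or is
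planar, completely resettable and has a point singularity. Then finitely many
identical uncoupled copies, started on the cycle at distinct phases, can be
brought arbitrarily close to any prescribed phases by one common train.
\end{corollary}

\begin{proof}
Choose $h\in\cC_1$ taking each initial phase to its target, and approximate $h$
by a PTC.
\end{proof}

In particular the cyclic order can be changed at will. Phase models with
continuous input preserve this order~\cite{AS}, as do the weak pulses of
Sec.~\ref{sec:pure}.

\section{Conclusion}

The correction found in~\cite{KBP} is of second order for two weak pulses. We
have shown that over a whole train the departure from superposition can be as
large as topology permits. Every planar oscillator approximates all
orientation-preserving embeddings of a small disc into itself. With a point
singularity and complete resettability, the degree is the only restriction on
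its limiting resetting curves. Under the Hopf hypotheses, all curves of types
0 and 1 are approximated in any dimension.

For model verification, this means that the shape of a multi-pulse curve of
type~0 or~1 cannot rule out any of these models unless the train is also
specified. By contrast, a curve of any other type rules out every planar model
with additive pulses. For population control, it means that in these
oscillators the preservation of cyclic order is a limitation of the phase
description.

Our results are existence statements for identical, noise-free oscillators. The
proofs compress the state strongly before expanding it again, and give no
bounds on the number of pulses or on the sensitivity to noise. We have also not
determined which other types occur for $N\ge3$, or what is possible with pulses
of one sign.

\appendix

\section{Approximation of maps for planar oscillators}
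\label{ap:maps}

We prove Theorem~\ref{th:maps}. Choose coordinates $(x_1,x_2)$ with $e=(1,0)$
and call $x_2$ the height. Let $[y_-,y_+]$ be the range of heights on the
cycle, and let $p$ be a lowest point of the cycle. A \emph{loop} is a train $W$
with $W(p)=p$. A family of trains is smooth if its pulse sizes and waiting
times are smooth functions of the parameter.

\subsection{Steering a point}
\label{ap:steer}

An orbit approaching the cycle from outside passes above $y_+$ and below $y_-$
on each late revolution. Hence, for $y\in[y_-,y_+]$, neither closed half-plane
bounded by the line $x_2=y$ is forward invariant. It follows that $f_2$ takes
both signs on this line, since otherwise Gronwall's inequality would make one
of the half-planes invariant. The same is then true for all $y$ in an open
interval $J\supset[y_-,y_+]$. Put $\Sigma=\R\times J$, so that
$\cD\subset\Sigma$.

Every height in $J$ is crossed by a short orbit arc along which $f_2<0$. By
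compactness, any compact interval in $J$ can be divided into finitely many
pieces, each lying inside the height range of one such arc. We can descend
through the interval by kicking the point onto the first arc, waiting, kicking
it onto the next, and so on. We ascend in the same way. This has three
consequences.

\emph{(S1) Any point of $\Sigma$ can be moved to any other by a train.}

\emph{(S2) For $x$ near $p$ there is a smooth family of trains $Y_x$ with
$Y_x(p)=x$.} Indeed, first move $p$ to a point $z$ slightly upstream of a
transverse crossing of the line $x_2=y_-$. The map
$(\e,\tau)\mapsto K_\e\phi^\tau(z)$ is then a local diffeomorphism onto a
neighborhood of $p$, with $\tau>0$.

\emph{(S3) For $x\in\cD$ there are trains $V_x$ and $U_x$ with $V_x(x)=p$ and
$U_x(p)=x$, such that $DV_x(x)$ and $DU_x(p)$ are continuous functions of $x_2$
alone.} To see this, fix one descending and one ascending sequence of arcs for
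$[y_-,y_+]$, use their parts below the height $x_2$, and recall that pulses
have derivative $I$. Write
\[
DV_x(x)=G(x_2),\qquad\text{so that}\quad G(y_-)=I .
\]
The function $G$ is smooth on $[y_-,y_+]$ except at the finitely many interior
division points. These points can be moved slightly, so by Sard's theorem we
may take them to be regular values of the height along the cycle.

\subsection{Linear terms}

\begin{lemma}
\label{lem:linear}
The semigroup $\Gamma=\{DW(p):W\text{ is a loop}\}$ is all of $GL_2^+$.
\end{lemma}

\begin{proof}
\emph{Step 1: rotations.} Let $y(t)$ be the height of $\phi^t(p)$. Waiting for
a time $t$ and returning by (S3) gives a continuous path in $\Gamma$,
\[
A(t)=G(y(t))\,D\phi^t(p),\qquad0\le t\le T,
\]
which is smooth except at finitely many times. We have $A(0)=I$, and $A(T)=M$
is the monodromy matrix, with eigenvalues $1$ and $m\in(0,1)$.

The vectors $A(t)f(p)=G(y(t))f(\phi^t(p))$ form a closed curve in
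$\R^2\setminus\{0\}$. Replacing $y(t)$ by $y_-+s(y(t)-y_-)$, $0\le s\le1$,
deforms it into the curve of tangent vectors of the cycle. By the theorem of
turning tangents, its winding number is $\pm1$. So at some time $A(t)f(p)$ is a
negative multiple of $f(p)$, and then both eigenvalues of $A(t)$ are negative.
Consequently $\operatorname{tr}A(t)/\sqrt{\det A(t)}$ takes every value in
$(-2,2)$. In particular, $\Gamma$ contains a matrix $A_1$ conjugate to
$cR_\vartheta$, where $c>0$, $R_\vartheta$ is the rotation by $\vartheta$, and
$\vartheta/\pi$ is irrational.

\emph{Step 2: interior points.} We use a maximal-rank argument of the kind
familiar from control theory~\cite{Krener}. To a smooth map $s\mapsto B_s$ from
an open subset of a Euclidean space into $\Gamma$, and a point $s_0$, associate
the subspace
\[
\mathfrak t=\bigl\{(\partial_\xi B_s)B_s^{-1}\big|_{s=s_0}:
\xi\text{ a parameter direction}\bigr\}\subset\mathfrak{gl}_2 .
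\]
Let $\mathfrak k$ be the span of all these subspaces. Multiplying a family on
the left by $B\in\Gamma$ replaces $\mathfrak t$ by $\Ad_B\mathfrak t$, so
$\Ad_B\mathfrak k=\mathfrak k$. Differentiating
$\Ad_{B_sB_{s_0}^{-1}}\mathfrak k=\mathfrak k$ shows that $\mathfrak k$ is a
Lie algebra. It contains $\dot AA^{-1}$ at all but finitely many times.

If $\mathfrak k$ were solvable, it would preserve a complex line by Lie's
theorem, and so would every $A(t)$. This is impossible, since the eigenlines of
$M$ are real and those of $A_1$ are not. Thus
$\mathfrak k\supset\mathfrak{sl}_2$. Since $\det A(t)$ is not constant,
$\mathfrak k=\mathfrak{gl}_2$.

Now choose a family $B_s$ and a point $s_0$ whose subspace $\mathfrak t_0$ has
the largest possible dimension. If another family $B'_{s'}$ has subspace
$\mathfrak t'$, then the family $B_sB'_{s'}$ has subspace
$\mathfrak t_0+\Ad_{B_{s_0}}\mathfrak t'$. By maximality,
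$\mathfrak t_0\supset\Ad_{B_{s_0}}\mathfrak k=\mathfrak{gl}_2$. The family is
therefore a submersion at $s_0$, and $B_{s_0}\in\Int\Gamma$. Note that a
product of elements of $\Gamma$ is interior as soon as one factor is.

\emph{Step 3: scalar matrices.} The matrix $c^{-n}A_1^nB_{s_0}$ has constant
positive determinant and a trace of the form
$a\cos n\vartheta+b\sin n\vartheta$. This trace is arbitrarily small for
suitable $n$, so some interior point of $\Gamma$ has nonreal eigenvalues.
Perturb it so that their argument is a rational multiple of $\pi$, and take a
power. We get $\lambda I\in\Int\Gamma$ for some $\lambda>0$.

For a large integer $k$ we then have $\lambda R_\beta\in\Int\Gamma$ whenever
$|\beta|\le\pi/k$. Hence $\lambda^kR\in\Int\Gamma$ for every rotation $R$. Let
$B\in\Gamma$ have the polar decomposition $B=RP$, so that
$B^{\mathsf T}=R^{-1}BR^{-1}$. The identity
$BR_{\pi/2}B^{\mathsf T}R_{-\pi/2}=(\det B)I$ becomes
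\[
B\,(R_{\pi/2}R^{-1})\,B\,(R^{-1}R_{-\pi/2})=(\det B)I .
\]
It follows that
\begin{equation}
\lambda^{2k}(\det B)\,I\in\Int\Gamma\qquad\text{for every }B\in\Gamma .
\label{eq:scalar}
\end{equation}

\emph{Step 4: contraction and expansion.} The determinants of $M^n$ tend to
zero. To get large determinants, take an open disc $O$ with closure in
$\cB\cap\Int\cD$. There is $t_0$ such that $\phi^t(O)\cap O=\emptyset$ for all
$t\ge t_0$. The sets $\phi^{-nt_0}(O)$ are then disjoint subsets of $\cD$, so
their areas tend to zero. Thus $\det D\phi^t(x)$ is unbounded for $x\in\cD$ and
$t\ge0$. By (S3), the loops $V_{\phi^t(x)}\phi^tU_x$ have unbounded
determinants at $p$.

By~(\ref{eq:scalar}), the set $\{a\in\R:e^aI\in\Int\Gamma\}$ contains numbers
of both signs. It is open, so it contains rationals of both signs. It is closed
under addition, so it contains zero. Hence $\Gamma$ contains a neighborhood of
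$I$, and the powers of this neighborhood exhaust the connected group $GL_2^+$.
\end{proof}

From now on we put the origin at $p$. Fix loops $C$ and $E$ with $DC(0)=I/2$
and $DE(0)=2I$. Sternberg's theorem~\cite{Sternberg} states that a smooth local
contraction with nonresonant eigenvalues is smoothly conjugate to its linear
part. Applied to $C$ and $E^{-1}$, it gives local diffeomorphisms $\psi$ and
$\chi$, fixing $0$ with derivative $I$, such that near $0$
\begin{equation}
\psi(C(x))=\psi(x)/2,\qquad E(\chi(x))=\chi(2x).
\label{eq:stern}
\end{equation}

\subsection{Quadratic terms}

Let $\cQ$ be the space of homogeneous quadratic vector fields on $\R^2$, with
the action $(A^*Q)(\xi)=A^{-1}Q(A\xi)$ of $GL_2^+$. It splits as
$\cQ_0\oplus\cQ_1$, where $\cQ_0$ consists of the divergence-free fields and
$\cQ_1$ of the fields $l(\xi)\xi$ with $l$ linear. Under $SL_2$ these are the
irreducible representations on binary cubic and linear forms. Every proper
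invariant subspace is therefore contained in $\cQ_0$ or in $\cQ_1$.

For a local diffeomorphism $F$, define $SF(x)\in\cQ$ by
$SF(x)(\xi)=\frac12DF(x)^{-1}D^2F(x)(\xi,\xi)$. The chain rule gives
\begin{equation}
S(F_2F_1)(x)=DF_1(x)^*\,SF_2(F_1(x))+SF_1(x).
\label{eq:chain}
\end{equation}

\begin{lemma}
\label{lem:quad}
The fields $A^*SW(0)$, where $A\in GL_2^+$ and $W$ is a loop with $DW(0)=I$,
span $\cQ$.
\end{lemma}

\begin{proof}
Suppose they all lie in $\cQ'$, where $\cQ'$ is $\cQ_0$ or $\cQ_1$. Write
$\bar S$ for $S$ modulo $\cQ'$. In Steps 1 and 2 we express all maps in the
chart $\psi$, restricted to a small coordinate disc inside $\Sigma$ on which
$C(x)=x/2$. By~(\ref{eq:chain}), this change of coordinates does not affect
$SW(0)$ for loops with $DW(0)=I$.

\emph{Step 1: $\bar SW(0)=0$ for every loop.} Let $A=DW(0)$. By
Lemma~\ref{lem:linear} there is a loop $W'$ with derivative $A^{-1}$, and then
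\[
0=\bar S(W'W)(0)=A^*\bar SW'(0)+\bar SW(0).
\]
So $\bar SW(0)$ depends only on $A$. The loops $CW$ and $WC$ have the same
derivative, while~(\ref{eq:chain}) gives $\bar S(CW)(0)=\bar SW(0)$ and
$\bar S(WC)(0)=\frac12\bar SW(0)$. Hence $\bar SW(0)=0$.

\emph{Step 2: $\bar SW(x)=0$ for every train with $x$ and $W(x)$ in the chart.}
By (S1) there are trains $U$ and $V$ with $U(0)=x$ and $V(x)=0$. Step~1,
applied to $VU$, gives
\[
(DU(0)^{-1})^*\,\bar SU(0)=-\bar SV(x).
\]
This common value thus depends only on $x$; call it $k(x)$. By (S2), $k$ is
bounded near $0$. Replacing $U$ by $CU$ gives $k(x/2)=2k(x)$. Therefore
$k(x)=2^{-n}k(2^{-n}x)$ for all $n$, and $k=0$. So $\bar SU(0)=0$ for every
train $U$ with $U(0)$ in the chart. Applying this to $U$ and to $WU$, and
using~(\ref{eq:chain}), proves the claim.

\emph{Step 3: an invariant structure on $\Sigma$.} The divergence of $SW(x)$ at
$\xi$ is $\partial_\xi\log\det DW(x)$. Thus, if $\cQ'=\cQ_0$, every train has a
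locally constant Jacobian in the chart. If $\cQ'=\cQ_1$, then $D^2W(\xi,\xi)$
is always parallel to $DW\xi$. In that case $W$ takes line segments to line
segments, so it is locally projective, by the local form of the fundamental
theorem of projective geometry.

Call a germ \emph{special} if it has a constant Jacobian in the first case, or
is projective in the second. Special germs are closed under composition and
inversion. Cover $\Sigma$ by the charts $\psi V$, with $V$ a train, as (S1)
allows. Let $W$ be a train with $x,W(x)\in\Sigma$, and let $\psi V_1$ and
$\psi V_2$ be charts at these two points. Choose a train $U$ with $U(0)=x$. In
these charts $W$ is the germ
\[
(\psi V_2WU\psi^{-1})\,(\psi V_1U\psi^{-1})^{-1},
\]
which is special. The case $W=\mathrm{id}$ shows that the transitions between
charts are special too.

\emph{Step 4: the case $\cQ'=\cQ_0$.} The charts define local area forms that
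agree up to locally constant positive factors. Since $\Sigma$ is simply
connected, suitable multiples of them join into one area form. The map $\phi^T$
multiplies this form by a constant on the connected set $\cD$. The constant is
$1$, because $\phi^T(\cD)=\cD$. But at the fixed point $p$ it equals
$\det M<1$, a contradiction.

\emph{Step 5: the case $\cQ'=\cQ_1$.} Now $\Sigma$ has a real projective
structure. Since $\Sigma$ is simply connected, one chart extends by
continuation to a developing map~\cite{Thurston}. This is a local
diffeomorphism $\Pi:\Sigma\to S^2$, projective in each chart, where $S^2$ is
the sphere of rays in $\R^3$. The flows of $f$ and of $e$ are projective in the
charts, and a projective vector field is determined by its germ. So there are
real $3\times3$ matrices $\mathsf A$ and $\mathsf B$ such that $\Pi$ carries
$f$ and $e$ to the fields induced on $S^2$ by $\mathsf A$ and $\mathsf B$.

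The image of the cycle is a nonstationary periodic orbit with a multiplier
different from $1$. If the eigenvalues of $\mathsf A$ were all real, every
eigenvector of $\exp(T\mathsf A)$ would be an eigenvector of $\mathsf A$, and
no such orbit would exist. So the eigenvalues are $a\pm ib$ and $a'$, with
$b\ne0$. Also $a'\ne a$, since otherwise the flow on $S^2$ would be conjugate
to rotations and the multiplier would be $1$. The only nonstationary periodic
orbit is then the great circle in the invariant plane of $\mathsf A$. All other
nonstationary orbits join this circle to one of the two stationary points.

The set $\Pi(\cD)$ is compact, is invariant in both time directions, and
contains a one-sided neighborhood of this great circle. It therefore contains a
closed hemisphere. The matrix $\mathsf B$ has a real eigenvector, and one of
its two rays lies in that hemisphere. The field induced by $\mathsf B$ vanishes
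there. This is impossible, because $e\ne0$ and $\Pi$ is a local diffeomorphism.
\end{proof}

\subsection{Rescaling}

Let $\cH$ be the set of smooth maps $F$, defined on open subsets of $\R^2$, for
which there are trains $W_\delta$ with
\begin{equation}
\delta^{-1}W_\delta(\delta\,\cdot)\to F\qquad(\delta\downarrow0).
\label{eq:zoom}
\end{equation}
This set is closed under composition and, by a diagonal argument, under limits.

\begin{lemma}
\label{lem:zoom}
Every smooth orientation-preserving embedding into $\R^2$ of a smoothly
embedded closed disc in $\R^2$ is the restriction of an element of $\cH$.
\end{lemma}

\begin{proof}
For a fixed loop $W$ the limit in~(\ref{eq:zoom}) is $DW(0)$, so
$GL_2^+\subset\cH$ by Lemma~\ref{lem:linear}. For $W_\delta=Y_{\delta b}$, with
$Y$ from (S2), the limit is $x\mapsto b+DY_0(0)x$. Hence $\cH$ contains all
orientation-preserving affine maps.

Let $\mathfrak L$ be the set of smooth vector fields $X$ on $\R^2$ with
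$\exp(tX)\in\cH$ for all real $t$. By~(\ref{eq:euler}), applied to products and
commutators of flows, $\mathfrak L$ is a Lie algebra. It is closed under limits
and under the action of $GL_2^+$, and it contains the affine fields.

Let $W$ be a loop with $DW(0)=I$, and put $Q=SW(0)$. Then
\[
\delta^{-1}W(\delta x)=x+\delta Q(x)+O(\delta^2).
\]
Taking $W_\delta=W^{\lfloor t/\delta\rfloor}$ and using~(\ref{eq:euler}), we
get $\exp(tQ)\in\cH$ for $t\ge0$. Conjugation by $-I\in GL_2^+$ changes $Q$ to
$-Q$, which gives the negative times. So $Q\in\mathfrak L$, and
Lemma~\ref{lem:quad} yields $\cQ\subset\mathfrak L$.

It is well known that fields of degree at most two generate all polynomial
fields (compare~\cite{CLT}). Explicitly, for $i+j\ge3$,
\begin{align*}
[x_1^2\partial_1,\;x_1^{i-1}x_2^j\partial_2]
 &=(i-1)\,x_1^ix_2^j\partial_2 &&(i\ge2),\\
[x_1x_2\partial_2,\;x_2^j\partial_2]
 &=(j-1)\,x_1x_2^j\partial_2 &&(i=1),\\
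[x_2\partial_1,\;x_1x_2^{j-1}\partial_2]
 &=x_2^j\partial_2-x_1x_2^{j-1}\partial_1 &&(i=0).
\end{align*}
Used in this order, together with their versions with the indices $1$ and $2$
exchanged, these formulas give all monomial fields by induction on the degree.
Polynomial fields are dense, so $\mathfrak L$ contains every smooth field.

By the disc and isotopy extension theorems~\cite{Hirsch}, the given embedding
extends to the time-one map of a smooth, compactly supported, time-dependent
field. Freezing this field on short time intervals represents the map as a
limit of compositions of flows. It thus belongs to $\cH$.
\end{proof}

\subsection{Return to finite size}

By~(\ref{eq:stern}) there is a small open disc $O$ centered at $0$ such that,
for $x\in O$ and all $n\ge0$,
\[
C^n(\psi^{-1}(x))=\psi^{-1}(2^{-n}x),\qquad E^n(\chi(2^{-n}x))=\chi(x).
\]
Put $\cU_0=\psi^{-1}(O)\cap\chi(O)$. We claim that \emph{every
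orientation-preserving embedding $F$ of a smoothly embedded closed disc in
$\cU_0$ into $\cU_0$ is a limit of trains.} By Lemma~\ref{lem:zoom} there are
trains $W_\delta$ whose rescalings~(\ref{eq:zoom}) converge to
$\chi^{-1}F\psi^{-1}$. Take $\delta=2^{-n}$, and write $\delta$ also for the
dilation by this factor. For large $n$,
\[
E^nW_\delta C^n
=\chi\circ(\delta^{-1}\chi^{-1}\delta)\circ(\delta^{-1}W_\delta\,\delta)
\circ(\delta^{-1}\psi^{-1}\delta)\circ\psi .
\]
The first and third brackets tend to the identity, so these trains converge
to $F$.

For part (a), let $x\in\cD$ and choose trains with $W_1(x)=0$ and $W_2(0)=x$. A
small closed disc $\cU$ centered at $x$ satisfies $W_1(\cU)\subset\cU_0$ and
$\cU\subset W_2(\cU_0)$. Given $F:\cU\to\cU$, apply the claim to
$W_2^{-1}FW_1^{-1}$, and compose the resulting trains with $W_1$ and $W_2$.

For part (b), let $F:\cD\to\Int\cD$ be given. By the same argument, it is
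enough to find trains with
\[
W_1(\cD)\subset\cU_0,\qquad F(\cD)\subset W_2(\cU_0).
\]
Take a train whose PTC is nearly constant, and follow it by a long wait of
suitable length. By~(\ref{eq:relax}) we obtain a train $W_1$ that maps the
cycle into a round disc contained in $\cU_0$. The region $W_1(\cD)$ bounded by
this curve lies in the same disc.

Next let $\cD\setminus\cB=\{q\}$ and choose a train $U$ with $U(0)=q$. The set
$\cD\setminus U(\cU_0)$ is compact and lies in $\cB$. Its image under $\phi^t$
therefore approaches the cycle, and misses $F(\cD)$ for large $t$. Since
$\phi^t(\cD)=\cD$, the train $W_2=\phi^tU$ satisfies
$F(\cD)\subset W_2(\cU_0)$. This completes the proof of Theorem~\ref{th:maps}.

\section{Resetting through a Hopf bifurcation}
\label{ap:hopf}

We prove Theorem~\ref{th:hopf}. The cycles $\gamma_u$ and their asymptotic
phases $\Theta_u$ depend smoothly on $u$, once the origin of phase is chosen
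smoothly~\cite{HPS}. Let $\cP(u,u')$ be the uniform closure of the maps
$\Theta_{u'}\circ W\circ\gamma_u$, where $W$ is a train taking $\gamma_u$ into
the basin of $\gamma_{u'}$ for the field $f+u'e$. Thus $\cP=\cP(0,0)$.

Flows with constant input are limits of trains, so we may use them inside $W$.
In particular $\cP(u,u)$ contains all rotations. Inserting many periods of the
flow of $f+u'e$ between two trains, and using~(\ref{eq:relax}), gives
\begin{equation}
\cP(u',u'')\circ\cP(u,u')\subset\cP(u,u'').
\label{eq:comp}
\end{equation}

\subsection{Transport along the branch}

\begin{lemma}
\label{lem:transport}
For all $u_0,u_1\in[0,u_*)$, the set $\cP(u_0,u_1)$ contains the identity.
Consequently $\cP(u,u)\subset\cP$ for every $u\in[0,u_*)$.
\end{lemma}

\begin{proof}
For small $\nu$ of either sign, the empty train gives the element
\[
\Theta_{u+\nu}(\gamma_u(\varphi))=\varphi+\nu\,\beta(u,\varphi)+O(\nu^2)
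\]
of $\cP(u,u+\nu)$. Here $\beta$ is smooth, and the error is uniform for $u$
between $u_0$ and $u_1$. Fix an integer $n$ and compose $n$ consecutive steps,
conjugating the $j$th by the rotation through $2\pi j/n$. The result is
\[
\varphi\mapsto\varphi+n\nu\,\beta_n(u,\varphi)+O(\nu^2),\qquad
\beta_n(u,\varphi)=\frac1n\sum_{j=1}^n\beta\Bigl(u,\varphi+\frac{2\pi j}n\Bigr).
\]
Chain such blocks from $u_0$ to $u_1$ and let $\nu\to0$. By the convergence of
Euler's method, $\cP(u_0,u_1)$ contains the solution map of
$d\varphi/du=\beta_n(u,\varphi)$. As $n\to\infty$, the function $\beta_n$
converges uniformly to a function of $u$ alone, so these solution maps converge
to a rotation. Composing with the opposite rotation gives the identity. The
last statement follows from~(\ref{eq:comp}).
\end{proof}

\subsection{Imitating a Stuart-Landau train}

We use the reduction theorem, which straightens the center manifold and its
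stable foliation~\cite{SSTC}, followed by the Hopf normal
form~\cite{Kuznetsov}. Together they give local coordinates
$(z,y)\in\mathbb C\times\R^{N-2}$ near the bifurcation point, of any prescribed
finite smoothness jointly in $(x,u)$, in which
\[
\dot z=\lambda(u)z-c(u)|z|^2z+O(|z|^4),\qquad \dot y=(L+o(1))\,y .
\]
The first equation does not involve $y$, and the derivative of its remainder is
$O(|z|^3)$. The matrix $L$ is stable, and the term $o(1)$ vanishes at the
bifurcation point.

Put $u=u_*-\delta^2$. By (ii),
$\operatorname{Re}\lambda(u)=\mu\delta^2+O(\delta^4)$ with $\mu>0$, and
$\operatorname{Re}c(u_*)>0$. We take $\operatorname{Im}\lambda(u_*)>0$. By
(iii), the number $b=dz(e)$ at the bifurcation point is nonzero. Multiplying
$z$ by a complex constant, we arrange that $b>0$ and $c(u_*)=\mu+i\alpha$ for
some real $\alpha$. In the variables $\zeta=z/\delta$ and $s=\delta^2t$,
\begin{equation}
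\frac{d\zeta}{ds}=i\Lambda_\delta\zeta+f_{\mathrm{SL}}(\zeta)+O(\delta),
\qquad
\Lambda_\delta=\delta^{-2}\operatorname{Im}\lambda(u)-1-\alpha ,
\label{eq:slow}
\end{equation}
where the error is $O(\delta)$ in $C^1$ on bounded sets.

Fix a train $W$ of the Stuart-Landau oscillator~(\ref{eq:sl}). We imitate it in
the system $f+ue$ as follows.

Replace a wait $\tau$ by a wait of slow duration $\tau_\delta\ge0$, where
$\tau_\delta\to\tau$ and $\Lambda_\delta\tau_\delta\in2\pi\mathbb Z$. This is
possible because $\Lambda_\delta\to\infty$. The field $f_{\mathrm{SL}}$
commutes with rotations, so $e^{-i\Lambda_\delta s}\zeta$ solves~(\ref{eq:sl})
up to an error $O(\delta)$. By Gronwall's inequality, the action of this wait
on $\zeta$ converges to the Stuart-Landau flow for time $\tau$, uniformly on
bounded sets.

Replace a pulse $\e$ by a pulse $\delta\e/b$. When $z$ and $y$ are $O(\delta)$,
it acts as $\zeta\mapsto\zeta+\e+O(\delta)$ and changes $y$ by $O(\delta)$.
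Between pulses $y$ decreases in a suitable norm, so it stays $O(\delta)$
throughout the finite train.

Call the resulting map $W_\delta$. We have shown that, for initial points with
$y=0$ and $\zeta$ in a bounded set,
\begin{equation}
\zeta\circ W_\delta-W\circ\zeta\to0\qquad\text{uniformly as }\delta\to0 .
\label{eq:imitate}
\end{equation}

\subsection{The asymptotic phase}

It remains to compare $\Theta_u$ with $\arg\zeta$, uniformly in $\delta$. Since
$y$ decays and does not affect $z$, the phase $\Theta_u$ depends only on
$\zeta$ near the cycle. With $\zeta=\rho e^{i\theta}$ and
$\frac12\le\rho\le2$, Eq.~(\ref{eq:slow}) reads
\begin{align*}
d\rho/ds&=X(\rho,\theta)=\mu\rho(1-\rho^2)+O(\delta),\\
d\theta/ds&=\Omega(\rho,\theta)=\Lambda_\delta+1+\alpha-\alpha\rho^2+O(\delta),
\end{align*}
with errors in $C^1$. The cycle $\gamma_u$ lies in $y=0$ and is a graph
$\rho=\rho_\delta(\theta)=1+O(\delta)$, with slope
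$\rho_\delta'=X/\Omega=O(\delta^2)$.

Let $\sigma=\rho-\rho_\delta(\theta)$. By the mean value theorem,
\[
d\sigma/ds=(\partial_\rho X-\rho_\delta'\,\partial_\rho\Omega)\,\sigma ,
\]
with the derivatives taken at an intermediate radius. For $|\rho-1|\le1/5$ and
small $\delta$, the coefficient is at most $-\mu/2$. Thus every solution
starting with $|\rho-1|\le1/10$ satisfies
$|\sigma(s)|\le|\sigma(0)|e^{-\mu s/2}$.

Let $\Phi(\theta)$ be the phase of the point of the cycle with angle $\theta$.
We may take $\Phi(0)=0$, since $\cP(u,u)$ does not depend on the origin of
phase. Then $\Phi'(\theta)\,\Omega(\rho_\delta(\theta),\theta)$ equals the
constant frequency $\omega_\delta$ of the cycle in the time $s$. As
$\Omega=\Lambda_\delta+O(1)$, this gives $\Phi'=1+O(\delta^2)$. In particular,
\begin{equation}
\zeta(\gamma_u(\varphi))=e^{i\varphi}+O(\delta).
\label{eq:cycle}
\end{equation}
Along the solutions considered above,
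$d\Phi(\theta)/ds=\omega_\delta+O(|\sigma|)$. Integrating over $s\ge0$ yields
\begin{equation}
|\Theta_u-\arg\zeta|\le K\bigl(\bigl||\zeta|-1\bigr|+\delta\bigr)
\qquad\text{for }\bigl||\zeta|-1\bigr|\le1/10,
\label{eq:phase}
\end{equation}
with $K$ independent of $\delta$.

Finally, let $h\in\cC_0\cup\cC_1$ and $0<\eta<1/20$. By Sec.~\ref{sec:sl}
and~(\ref{eq:relax}), there is a Stuart-Landau train $W$, ending with a long
wait, such that
\[
|W(e^{i\varphi})-e^{ih(\varphi)}|<\eta\qquad\text{for all }\varphi .
\]
By~(\ref{eq:imitate}), (\ref{eq:cycle}) and~(\ref{eq:phase}), for small
$\delta$ the map $\Theta_u\circ W_\delta\circ\gamma_u$ is within $K'\eta$ of
$h$, where $K'$ does not depend on $\eta$ or $W$. This map belongs to
$\cP(u,u)$, and hence to $\cP$ by Lemma~\ref{lem:transport}. Since $\eta$ is
arbitrary and $\cP$ is closed, $h\in\cP$. This completes the proof of
Theorem~\ref{th:hopf}.

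\end{document}
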